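# On the Frequency of Multiple Equilibria in Cournot Competition with Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear Cournot model with a random demand intercept $\alpha$ and non-negative prices. Lagerlöf (2006) and Leonardos and Melolidakis (2020) give conditions under which it has a unique pure equilibrium. We ask how often uniqueness fails when no such condition is imposed. For $n\ge2$ identical firms and any distribution with finite mean, multiple pure equilibria occur for at most a fraction $(n-1)/(2n^2)$ of the marginal costs in $(0,\mathbb E\alpha)$. Averaged over these costs, the number of pure equilibria is at most $1+(n-1)/n^2$. For unequal constant marginal costs that move in parallel, the bounds are $1/8$ and $5/4$. All four constants are sharp. For identical firms, we also show that if $\alpha$ has a density that is locally in $L\log L$, then at almost every cost the pure equilibrium is unique for all large $n$. The logarithm cannot be replaced by a more slowly growing function.

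**JEL Classification:** C72, D43, L13

## 1 Introduction

When the intercept $\alpha$ of a linear demand is random and the price cannot be negative, Cournot firms face a convex expected price. The market may then have several equilibria (Lagerlöf, 2007; Grimm, 2008). Lagerlöf (2006) excludes this by restricting the hazard rate of $\alpha$ and its density at zero. Leonardos and Melolidakis (2020) exclude it when $\alpha$ has decreasing mean residual demand (DMRD) or an increasing generalized failure rate (IGFR). Uniqueness theorems for general demand likewise restrict its shape, either globally (von Mouche and Quartieri, 2013, 2018; Ewerhart, 2014) or at the equilibria (Kolstad and Mathiesen, 1987; Gaudet and Salant, 1991). These results do not say how much is lost when their conditions fail. Could a sufficiently irregular distribution produce multiple equilibria at most cost levels?

In this note, we show that it cannot. For every distribution with finite mean and every number of firms, at most one eighth of the viable marginal costs admit more than one pure equilibrium. This remains true for unequal constant marginal costs, if their differences are held fixed. For $n$ identical firms, the bound is $(n-1)/(2n^2)$. These statements, and the corresponding bounds on the average number of equilibria, are proved in Theorem 3.3. Theorem 3.5 shows that they are sharp. The main step is an inequality between any two equilibria, at possibly different costs, which uses non-local deviations as well as first order conditions.

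Since the bound for identical firms vanishes as $n$ grows, one may ask whether entry eventually restores uniqueness in a given market. The bound is not summable in $n$, and the answer depends on the distribution. By Theorem 3.6, it is affirmative at almost every cost if $\alpha$ has a density $f$ with $f\log_+f$ locally integrable. By Theorem 3.8, under any weaker growth condition there is a density for which, at almost every cost, multiple equilibria occur for infinitely many $n$.

Bounds on the measure of the set of economies with many equilibria go back to Balasko (1979), who quantified the generic finiteness theorem of Debreu (1970) for exchange economies. Tsitsiklis and Xu (2014) compare a convex demand with piecewise linear ones in order to bound the efficiency of Cournot equilibria, and we use a comparison of a similar kind. We know of no earlier sharp, distribution-free bound on the frequency of multiple equilibria in this model.

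### 1.1 Outline

Section 2 contains the model, the definitions and three standard lemmas. In Section 3, we recall the known uniqueness conditions, prove the bounds (Section 3.1), show that they are sharp (Section 3.2) and study entry (Section 3.3).

## 2 Model and Definitions

### 2.1 Cournot Model

There are $n\ge2$ risk neutral firms with outputs $x_i\ge0$ and total output $x=\sum_ix_i$. The price is $(\alpha-x)_+$, where $\alpha\ge0$ has tail $\bar F(x)=\Pr(\alpha>x)$ and mean $\mu\in(0,\infty)$. Atoms are allowed unless a density is mentioned. Let
$$P(x):=\mathbb E(\alpha-x)_+=\int_x^\infty\bar F(u)\,du,\qquad T(x):=P(x)+x\bar F(x)=\mathbb E\big[\alpha\mathbf 1_{\{\alpha>x\}}\big].$$
The function $T$ is non-increasing with values in $[0,\mu]$. The expected price $P$ is convex, so
$$P(z)\ge T(x)-\bar F(x)z\qquad\text{for all }x,z\ge0.\tag{1}$$

Firm $i$ has marginal cost $c+d_i$ and payoff $x_i(P(x)-c-d_i)$. The differences $0=d_1\le\dots\le d_n$ are fixed, and the firms are *identical* if all $d_i=0$. The cost level $c$ ranges over $(0,\mu)$, since no production is profitable for $c\ge\mu$.

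Throughout, *equilibrium* means pure Nash equilibrium. Let $N_n(c)$ be the number of equilibria, possibly infinite, and let
$$M_n:=\{c\in(0,\mu):N_n(c)\ge2\}.$$
The equilibrium correspondence has a closed graph, so $N_n$ is Borel measurable. We write $|M_n|$ for the Lebesgue measure of $M_n$.

The first lemma records the first order conditions, cf. Tsitsiklis and Xu (2014). Put $Q(\lambda):=\sum_i(\lambda-d_i)_+$. On $[0,\infty)$, this function is convex with slopes in $[1,n]$, and $Q(0)=0$.

**Lemma 2.1.** *Let $x$ be the total output of an equilibrium at $c\in(0,\mu)$, and let $\lambda:=P(x)-c$. Then $x$, $\bar F(x)$ and $\lambda$ are positive, and*
$$x_i\bar F(x)=(\lambda-d_i)_+,\qquad x\bar F(x)=Q(\lambda),\qquad T(x)-c=\lambda+Q(\lambda).\tag{2}$$
*In particular, $x$ determines both the cost level and the equilibrium.*

*Proof.* Since $P(0)>c$, some firm is active. Its profit is non-negative, so $P(x)\ge c>0$ and hence $\bar F(x)>0$. For an active firm, the left and right derivatives of the payoff satisfy
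$$\lambda-d_i-x_i\bar F(x-)\ \ge\ 0\ \ge\ \lambda-d_i-x_i\bar F(x).$$
As $\bar F(x-)\ge\bar F(x)$, both are equalities, and so $\lambda>0$. For an inactive firm, $\lambda\le d_i$. This proves the first identity in (2). The other two follow by summation and the definition of $T$. The last claim holds because $Q$ is strictly increasing. ∎

For the rest of this subsection, the firms are identical. Every equilibrium is then symmetric, and its total output solves
$$R_n(x):=P(x)-x\bar F(x)/n=c.\tag{3}$$
Let $\theta:=(n-1)/n$ and
$$\Pi_e(z):=(z-\theta e)(P(z)-c),\qquad z\ge\theta e.$$
This is the profit of a firm that brings total output to $z$ when each rival produces $e/n$. Thus $e$ is an equilibrium total if and only if $z=e$ maximizes $\Pi_e$.

We say that $c$ is *split at $n$* if there are $0<a<b$ with $P(b)>c$ such that
$$\max_{z\ge a}\Pi_a(z)<\max_{z\ge\theta a}\Pi_a(z),\qquad\max_{\theta b\le z\le b}\Pi_b(z)<\max_{z\ge\theta b}\Pi_b(z).\tag{4}$$
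The next lemma uses the monotonicity argument of McManus (1964), Roberts and Sonnenschein (1976) and Amir and Lambson (2000).

**Lemma 2.2.** *For identical firms, $N_n(c)\ge1$ for all $c\in(0,\mu)$, and $N_n(c)\ge2$ if $c$ is split at $n$. Among distributions on $[0,1]$, being split at $n$ is preserved by sufficiently small changes of $c$ and uniformly small changes of $P$.*

*Proof.* Let $P(q)=c$. For $e\in[0,q]$, the maximum of $\Pi_e$ is positive, and its maximizers are those of the same formula over $z\in[0,q]$. For $e'>e$, the difference $\Pi_{e'}-\Pi_e$ is increasing in $z$ on this interval. Hence, the largest maximizer $\varphi(e)$ is non-decreasing in $e$, and by Tarski's theorem $\varphi$ has a fixed point.

Under (4), $\varphi(a)<a$ and $\varphi(b)>b$. So $\varphi$ maps each of $[0,a]$ and $[b,q]$ into itself and has a fixed point in each. For distributions on $[0,1]$, the maxima in (4) may be taken over $z\le1$, and are therefore continuous in $(c,P)$. ∎

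### 2.2 Probabilistic Notions

The intercept is DMRD if $P(x)/\bar F(x)$ is non-increasing where $\bar F>0$. If $\alpha$ has a density $f$, its *hazard rate* is $f/\bar F$ and its *generalized failure rate* is $\mathrm g(x):=xf(x)/\bar F(x)$. It is IGFR if $\mathrm g$ is non-decreasing. With $\log_+t:=\max\{\log t,0\}$, we say that $f$ is *locally in $L\log L$* if $\int_0^xf\log_+f<\infty$ whenever $\bar F(x)>0$. This does not restrict the number of modes of $f$ or the shape of its hazard rate.

To count equilibria, we use the theorem of Banach (1925) in the following form. If $\psi$ is absolutely continuous on a compact interval and $\nu(c)$ is the number of solutions of $\psi=c$, then $\int_{\mathbb R}\nu(c)\,dc=\int|\psi'|$.

**Lemma 2.3.** *If $\psi$ is absolutely continuous on $[t_0,t_1]$ and $\psi(t_0)>\psi(t_1)$, then*
$$\int_{\psi(t_1)}^{\psi(t_0)}\lfloor\nu(c)/2\rfloor\,dc\le\int_{t_0}^{t_1}(\psi')_+.$$

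*Proof.* For almost every $c\in(\psi(t_1),\psi(t_0))$, the number $\nu(c)$ is finite and $c$ is not one of the countably many local extreme values of $\psi$. Then $\psi-c$ changes sign at each zero, so $\nu(c)$ is odd. Hence, the left side is at most $\frac12\big(\int|\psi'|-\psi(t_0)+\psi(t_1)\big)$, which equals the right side. ∎

## 3 Bounds on Multiplicity

In our notation, the known conditions read as follows.

**Theorem 3.1** (Lagerlöf, 2006; Leonardos and Melolidakis, 2020). *Let the firms be identical, let $\alpha$ have a density $f$ and let $c\in(0,\mu)$. Then $N_n(c)=1$ if (i) $f(0)<(\mu-c)^{-1}$ and the hazard rate is monotone or first decreasing and then increasing, or (ii) $\alpha$ is DMRD or IGFR.*

From now on, we impose neither condition.

### 3.1 Arbitrary Distributions

Set
$$\kappa:=\frac{n-1}{2n^2}\quad\text{for identical firms},\qquad\kappa:=\frac18\quad\text{otherwise}.$$
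A larger equilibrium output may correspond to a higher cost. The next lemma limits how much higher that cost can be.

**Lemma 3.2.** *Let $a<b$ be equilibrium totals at cost levels $c_a,c_b\in(0,\mu)$. Then*
$$c_b-c_a\le\kappa\,\big(T(a)-T(b)\big).$$
*If $T(a)=T(b)$, then $c_b<c_a$.*

*Proof.* Write $\Delta:=T(a)-T(b)\ge0$. For $e\in\{a,b\}$, write $s_e:=\bar F(e)$, $\lambda_e:=P(e)-c_e$ and $Q_e:=Q(\lambda_e)$. If $\lambda_a\le\lambda_b$, then $c_b-c_a\le P(b)-P(a)<0$ and we are done.

Suppose that $\lambda_a>\lambda_b$. By (2), $as_a>bs_b$, so $s_a>s_b$ and $\Delta\ge a(s_a-s_b)>0$. This settles the second claim. Put
$$r:=\sqrt{s_a/s_b}>1,\qquad\varepsilon:=\frac{r-1}{r+1}\in(0,1).$$

In the equilibrium with total $a$, firm 1 earns $\lambda_a^2/s_a$ and its rivals produce $y=(Q_a-\lambda_a)/s_a$. By (1) with $x=b$, it can secure at least
$$\max_{\xi\ge0}\ \xi\big(T(b)-c_a-s_by-s_b\xi\big)=\frac{(T(b)-c_a-s_by)_+^2}{4s_b}.$$
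Therefore, $T(b)-c_a-s_by\le2\lambda_a/r$. Since $T(b)-c_a=\lambda_a+Q_a-\Delta$, this becomes
$$(r^2-1)Q_a+(r-1)^2\lambda_a\le r^2\Delta.$$
Exchanging the roles of $a$ and $b$ replaces $r$ by $1/r$ and $\Delta$ by $-\Delta$, and gives
$$\Delta\le(r^2-1)Q_b-(r-1)^2\lambda_b.$$
Dividing both inequalities by $r^2-1=4\varepsilon/(1-\varepsilon)^2$, we obtain
$$Q_a+\varepsilon\lambda_a-\Delta\ \le\ \frac{(1-\varepsilon)^2}{4\varepsilon}\,\Delta\ \le\ Q_b-\varepsilon\lambda_b.\tag{5}$$

Let $k:=(Q_a-Q_b)/(\lambda_a-\lambda_b)\in[1,n]$. Convexity and $Q(0)=0$ give $Q_b\le k\lambda_b$. The second inequality in (5) and the comparison of its outer terms now yield, respectively,
$$2\varepsilon\lambda_b\ge\frac{(1-\varepsilon)^2}{2(k-\varepsilon)}\,\Delta,\qquad(k+\varepsilon)(\lambda_a-\lambda_b)\le\Delta-2\varepsilon\lambda_b.$$
By (2), $c_b-c_a=(k+1)(\lambda_a-\lambda_b)-\Delta$. Hence,
$$\frac{c_b-c_a}{\Delta}\le\frac{k+1}{k+\varepsilon}\left(1-\frac{(1-\varepsilon)^2}{2(k-\varepsilon)}\right)-1=\frac{(k-1)(1-\varepsilon^2)}{2(k^2-\varepsilon^2)}\le\frac{k-1}{2k^2}.$$
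For identical firms, $k=n$. In general, the last expression is at most $1/8$, because $(k-2)^2\ge0$. ∎

**Theorem 3.3.** *For every distribution of $\alpha\ge0$ with mean $\mu\in(0,\infty)$, every $n\ge2$ and all fixed cost differences,*
$$\frac1\mu\int_0^\mu\lfloor N_n(c)/2\rfloor\,dc\le\kappa.$$
*In particular,*
$$\frac{|M_n|}{\mu}\le\kappa\le\frac18\qquad\text{and}\qquad\frac1\mu\int_0^\mu N_n(c)\,dc\le1+2\kappa\le\frac54.$$

*Proof.* Let $E$ be the set of all equilibrium totals at cost levels in $(0,\mu)$. By Lemma 2.1, each $x\in E$ belongs to exactly one cost level $c_x$ and one equilibrium. Define $v(x):=-c_x-2\kappa T(x)$. By Lemma 3.2, $v$ is injective and
$$|c_b-c_a|\le v(b)-v(a)\qquad\text{for }a<b\text{ in }E.$$
Let $v_0:=-(1+2\kappa)\mu$. Since $0\le T\le\mu$, we also have $\mu-c_x\le v(x)-v_0$ and $c_x\le-v(x)$. Thus, the assignments
$$\psi(v_0):=\mu,\qquad\psi(v(x)):=c_x,\qquad\psi(0):=0$$
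define a 1-Lipschitz function on a subset of $[v_0,0]$. Extend it to a 1-Lipschitz function on the whole interval. Then $\psi=c$ has at least $N_n(c)$ solutions, and
$$\int(\psi')_+=\frac12\left(\int|\psi'|-\mu\right)\le\kappa\mu.$$
Lemma 2.3 gives the first claim. The others follow from $\mathbf 1_{\{N\ge2\}}\le\lfloor N/2\rfloor$ and $N\le1+2\lfloor N/2\rfloor$. ∎

**Remark 3.4.** For identical firms, Lemma 2.2 shows that there is exactly one equilibrium outside $M_n$. For unequal costs, we make no existence claim.

The proof applies to every continuous, convex inverse demand that falls from $P(0)=\mu$ to $P(\infty)=0$, with $\bar F$ replaced by minus the right derivative of $P$. Convexity cannot be dropped. Take identical firms and $P(x)=\min\{1,(1+K-Kx)_+\}$ with $K>n$. At every $c\in(0,1)$, all profiles with total $1$ and $\min_ix_i\ge1/K$ are equilibria.

### 3.2 Sharpness

The extremal distributions below are rapidly oscillating perturbations of the Pareto distribution with index $2$. The latter is IGFR, and so gives uniqueness at every $c\in(0,\mu)$.

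**Theorem 3.5.** *For each $n\ge2$ and identical firms, the suprema of $|M_n|/\mu$ and $\mu^{-1}\int_0^\mu N_n$ over distributions are $(n-1)/(2n^2)$ and $1+(n-1)/n^2$. If the cost differences may also be chosen, the suprema are $1/8$ and $5/4$. All four are approached by densities that are smooth and positive on a half-line and zero elsewhere.*

*Proof.* It suffices to treat identical firms. The second statement then follows from the duopoly case, by taking $d_2=0$ and $d_i=\mu$ for $i\ge3$.

Fix $\eta\in(0,1)$ and $\beta$ with $2(n-1)/(n+1)<\beta<2\theta$. Choose a smooth 1-periodic function $w$ with $w(0)=0$, with $w''\le\beta$ everywhere and with $w''=\beta$ on $[0,1-\eta]$. For small $h>0$ and $\tau\ge0$, put
$$A(\tau):=2+h^2w(\tau/h),\qquad z(\tau):=\tfrac12e^\tau\big(A(\tau)-A'(\tau)\big).$$
Uniformly in $\tau$, we have $A=2+O(h^2)$, $A'=O(h)$ and $A''\le\beta<2$. Hence, $z>0$ and $z'=\frac12e^\tau(A-A'')>0$.

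Define $\alpha$ by $\bar F(z(\tau))=e^{-2\tau}$. Its density is smooth and positive on $[z(0),\infty)$, and
$$P(x)=\max_{\sigma\ge0}\big(A(\sigma)e^{-\sigma}-xe^{-2\sigma}\big).\tag{6}$$
Indeed, the expression in brackets has $\sigma$-derivative $2e^{-2\sigma}(x-z(\sigma))$. It is therefore maximal where $z(\sigma)=x$, or at $\sigma=0$ if $x\le z(0)$. So the right side of (6) has derivative $-\bar F(x)$ and vanishes at infinity. In particular, $\mu=A(0)=2$, and
$$C(\tau):=R_n(z(\tau))=e^{-\tau}\,\frac{(n-1)A(\tau)+(n+1)A'(\tau)}{2n}\in(0,2).$$

We claim that every $z(\tau)$ is an equilibrium total at cost $c=C(\tau)$. Let $y=\theta z(\tau)$. By (6), the largest profit against $y$ is
$$\sup_{\sigma\ge0}\tfrac14G(\sigma)_+^2,\qquad G(\sigma):=A(\sigma)-ce^\sigma-ye^{-\sigma}.$$
Since $cy=\theta^2+O(h)$ uniformly in $\tau$, we have $G''\le\beta-2\sqrt{cy}<0$ for small $h$. Substitution gives $G'(\tau)=0$ and $G(\tau)=(A(\tau)-A'(\tau))/n$. The largest profit is therefore $e^{-2\tau}z(\tau)^2/n^2$. This is the profit from producing $z(\tau)/n$, which proves the claim.

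It remains to count the solutions of $C(\tau)=c$. We have $C(\tau+h)=e^{-h}C(\tau)$ and $C(0)=\theta+O(h)$. On $[0,(1-\eta)h]$,
$$C'(\tau)=e^{-\tau}\,\frac{(n+1)A''-2A'-(n-1)A}{2n}=\gamma+O(h),\qquad\gamma:=\frac{(n+1)\beta-2(n-1)}{2n}.$$
By the choice of $\beta$, $0<\gamma<\theta/n$. Thus, the interval $I:=\big(C(0),C((1-\eta)h)\big)$ has length $(1-\eta)\gamma h+O(h^2)$, and the ratio of its endpoints is less than $e^h$. The intervals $e^{-jh}I$, $j\ge0$, are therefore disjoint.

If $c\in e^{-jh}I$ with $j\ge1$, then $C-c$ is positive at $0$, negative at $jh$, positive at $(j+1-\eta)h$ and negative for large $\tau$. Hence, $N_n\ge3$ on a set of measure $|I|/(e^h-1)$, which tends to $(1-\eta)\gamma$ as $h\to0$. As $\eta\to0$ and $\beta\to2\theta$, this tends to $(n-1)/n^2=\kappa\mu$. Since $N_n\ge1$ everywhere, both bounds of Theorem 3.3 are approached. ∎

### 3.3 Entry

We now keep the distribution and the cost fixed, and let the number of identical firms grow. The generalized failure rate is again relevant, but only its size matters and it need not be monotone.

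**Theorem 3.6.** *Let the firms be identical and let $\alpha$ have a density $f$. Then*
$$\sum_{n\ge2}|M_n|\le\mathbb E\big[\alpha\log_+\mathrm g(\alpha)\big].$$
*If $f$ is locally in $L\log L$, then for almost every $c\in(0,\mu)$, the equilibrium is unique for all but finitely many $n$.*

*Proof.* Fix $c_0\in(0,\mu)$ and let $P(q)=c_0$, so that $\bar F(q)>0$. At costs above $c_0$, all equilibrium totals lie in $[0,q]$ and solve (3). On this interval, $R_n$ is absolutely continuous, with $R_n(0)=\mu$, $R_n(q)<c_0$ and
$$R_n'(x)=\frac{\bar F(x)}{n}\big(\mathrm g(x)-n-1\big)\quad\text{almost everywhere}.$$
Lemma 2.3 and the bound $\sum_{n=2}^m1/n\le\log m$ give
$$\sum_{n\ge2}|M_n\cap(c_0,\mu)|\le\sum_{n\ge2}\frac1n\int_0^qxf(x)\mathbf 1_{\{\mathrm g(x)>n+1\}}\,dx\le\int_0^qxf(x)\log_+\mathrm g(x)\,dx.$$
Letting $c_0\to0$ proves the first claim.

On $[0,q]$, we have $\mathrm g\le qf/\bar F(q)$, so the last integral is finite if $f$ is locally in $L\log L$. By the Borel–Cantelli lemma, almost every $c>c_0$ then lies in finitely many $M_n$. As $c_0$ is arbitrary and equilibria exist, the second claim follows. ∎

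To show that the logarithm is needed, we concentrate a small mass $\varepsilon$ into narrow spikes. For each $n$ in a long range, these create multiple equilibria at a share of costs of order $\varepsilon/n$. The same spikes serve all these $n$, and the harmonic series diverges.

**Lemma 3.7.** *Let $f$ be a bounded density on $[0,1]$ with mean $1/2$, and let $\delta\in(0,1/4)$. The following holds for all sufficiently large integers $n_0$. For every integer $n_1>n_0$, every $\varepsilon\in(0,\inf f]$ and every $\eta>0$, there are a density $\tilde f$ on $[0,1]$ with mean $1/2$ and a set $S$ such that:*

*(i) $f-\varepsilon\le\tilde f\le f+n_1^2\mathbf 1_S$, $\ |S|\le\varepsilon/n_1^2$, and the expected prices satisfy $\|\tilde P-P\|_\infty\le\eta$;*

*(ii) outside a set of measure at most $\delta+(n_0/n_1)^{\varepsilon\delta/60}$, every $c\in J:=[\delta,\frac12-\delta]$ is split under $\tilde f$ at some $n\in[n_0,n_1]$.*

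*Proof.* **Step 1: construction.** For $c\in J$ and $n_0\le n\le n_1$, let $z_n(c)$ be the least solution of $R_n(z)=c$. Since $P\le\bar F$ and $R_n(z)\ge\frac12-2z$, we have
$$\bar F(z_n)\ge\delta,\qquad z_n\ge\delta/2.$$
For $m\ne n$ in this range,
$$|R_m(z_n)-R_m(z_m)|=z_n\bar F(z_n)\left|\frac1m-\frac1n\right|\ge\frac{\delta^2}{2n_1^2}.$$
The functions $R_m$ are Lipschitz, so the points $z_n(c)$ are separated by a positive distance that does not depend on $c$. Partition $[0,1]$ into finitely many intervals, called *blocks*, that are shorter than this distance.

Let $h>0$ be small. For each block independently, shift the grid $h\mathbb Z$ by a uniform amount in $[0,h)$. Call the grid intervals contained in the block *cells*. In each cell, lower the density by $\varepsilon$, and return the mass $p:=\varepsilon h$ as a rectangular spike of height $n_1^2$ centred at the midpoint. This defines $\tilde f$. Let $S$ be the union of the supports of the spikes.

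The mass and first moment of each cell are unchanged. Hence, the mean is still $1/2$ and $\|\tilde P-P\|_\infty\le ph$. This gives (i) for small $h$.

Let $E_n(c)$ be the event that the midpoint of some cell lies within $\delta p/(120n)$ of $z_n(c)$.

**Step 2: if $E_n(c)$ occurs, then $c$ is split at $n$.** In this step, the constants in $O(\cdot)$ depend only on $\sup f$ and $\delta$. Terms $o(1)$ vanish as $h\to0$, uniformly in $c$, in $n\in[n_0,n_1]$ and in the shifts. We take first $n_0\ge60/\delta$ large and then $h$ small. We write $\tilde s$, $\tilde R_n$ and $\tilde\Pi_e$ for $\bar F$, $R_n$ and $\Pi_e$ under $\tilde f$. Put
$$z:=z_n(c),\quad s:=\bar F(z),\quad u:=\frac{zp}{3ns},\quad a:=z-u,\quad b:=z+u.$$
Then $\delta p/(6n)\le u\le h/180$. Therefore, the spike given by $E_n(c)$ is supported within $u/10$ of $z$, and both $a$ and $b$ lie within $h/4$ of its midpoint. Consequently,
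$$\tilde s(z\mp u)=s\pm p/2+O(u),\qquad\tilde P(z\mp u)=P(z)\pm su+O(h^2).$$
Using $zp/n=3su$ and $h^2/u=o(1)$, we get
$$\tilde R_n(z\mp u)-c=\mp u\big(s/2+O(1/n)+o(1)\big).$$
Since $s\ge\delta$, it follows that
$$\tilde R_n(a)<c<\tilde R_n(b)\le\tilde P(b).\tag{7}$$

For $e\in\{a,b\}$ and $t\ge-e/n$, direct expansion gives
$$\tilde\Pi_e(e+t)-\tilde\Pi_e(e)=t\big(\tilde R_n(e)-c\big)-\tilde s(e)t^2+(e/n+t)D(t),\tag{8}$$
where $D(t):=\tilde P(e+t)-\tilde P(e)+\tilde s(e)t$. This is the integral of $|e+t-v|\tilde f(v)$ over $v$ between $e$ and $e+t$. By (7) and (8), small moves down from $a$ and up from $b$ are strictly profitable. To obtain (4), it remains to show that no move up from $a$ or down from $b$ is profitable. For such moves, the first term on the right of (8) is negative.

We may assume that $|t|\le1/(n\delta)$. At $b$, this follows from $t\ge-b/n$. At $a$, a profitable move requires $\tilde P(a+t)\ge c$. Then $\tilde s(a+t)\ge\delta$, and (7) gives $\delta t\le\tilde P(a)-c<1/n$.

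The nearby spike is at distance at least $0.9u$ from $e$. Its contribution to $D(t)$ is thus at most
$$p\,(|t|-0.9u)_+\le\min\left\{\frac{pt^2}{3.6u},\ p|t|\right\}.$$
Other spikes contribute only if $|t|\ge h/4$. Their mass between $e$ and $e+t$ is then at most $p(|t|/h+2)\le9|t|$. So these spikes and the remaining bounded density contribute $O(t^2)$. Altogether,
$$(e/n+t)D(t)\le t^2\left(\frac{ep}{3.6\,un}+p+O(1/n)\right)=t^2\left(\frac56s+O(1/n)+o(1)\right).$$
This is less than $\tilde s(e)t^2=(s+o(1))t^2$. Hence, (8) is negative and $c$ is split at $n$.

**Step 3: covering.** Discard the costs for which some $z_n(c)$ lies within $h$ of an endpoint of a block. They lie in finitely many Lipschitz images of intervals of length $2h$, so their measure is at most $\delta$ for small $h$.

For any other $c\in J$, the events $E_n(c)$ depend on different blocks. They are therefore independent, with probabilities $\varepsilon\delta/(60n)$. The probability that none occurs is at most
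$$\exp\left(-\frac{\varepsilon\delta}{60}\sum_{n=n_0}^{n_1}\frac1n\right)\le(n_0/n_1)^{\varepsilon\delta/60}.$$
By Fubini's theorem and Step 2, some choice of shifts satisfies (ii). ∎

**Theorem 3.8.** *Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\omega(t)/\log t\to0$ as $t\to\infty$. There is a density $f$ on $[0,1]$ with $\int_0^1f\,\omega(f)<\infty$ such that, for almost every $c\in(0,\mu)$, the market with $n$ identical firms has multiple equilibria for infinitely many $n$.*

*Proof.* Start with $f_0:=1$ on $[0,1]$ and $H_0:=\rho_0:=1$. At stage $k\ge1$, let $\delta_k:=2^{-k-2}$, and take $n_0\ge k$ as in Lemma 3.7 for $f_{k-1}$ and $\delta_k$. For $n_1>n_0$, put
$$H_k:=n_1^2,\qquad\varepsilon_k:=\frac{60\log(1/\delta_k)}{\delta_k\log(n_1/n_0)}.$$
Then $(n_0/n_1)^{\varepsilon_k\delta_k/60}=\delta_k$. By the assumption on $\omega$, we can choose $n_1$ so large that
$$\varepsilon_k\le\delta_k,\qquad\varepsilon_k\,\omega(2H_k)\le2^{-k},\qquad H_k\ge2H_{k-1}.$$
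Since $f_{k-1}\ge1-\sum_{j<k}\varepsilon_j\ge3/4$, the lemma applies with $\varepsilon_k$ and $\eta_k:=2^{-k}\min_{j<k}\rho_j$. It gives a bounded density $f_k$, with expected price $P_k$, and a set $S_k$.

Under $f_k$, the costs that are split at some $n\ge k$ form an open set whose complement in $(0,1/2)$ has measure at most $4\delta_k$. Choose a compact subset $K_k$ of this open set whose complement has measure at most $5\delta_k$. By Lemma 2.2 and compactness, there is $\rho_k>0$ such that every $c\in K_k$ remains split at some $n\ge k$ under every distribution on $[0,1]$ with $\|P-P_k\|_\infty\le\rho_k$. This completes stage $k$.

As $\|f_k-f_{k-1}\|_1\le2\varepsilon_k$, the $f_k$ converge in $L^1$ and almost everywhere to a density $f$ with mean $1/2$. Its expected price satisfies $\|P-P_k\|_\infty\le\sum_{j>k}\eta_j\le\rho_k$. Hence, under $f$,
$$K_k\subseteq\bigcup_{n\ge k}M_n\qquad\text{for every }k.$$
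Since $\sum_k\delta_k<\infty$, almost every $c\in(0,1/2)$ lies in all but finitely many $K_k$, and so in infinitely many $M_n$.

Finally, $\sum_k|S_k|<\infty$, so almost every point of $[0,1]$ lies in finitely many $S_k$. If it lies in none, then $f\le1$ there. If the last one is $S_k$, then $f\le H_0+\dots+H_k\le2H_k$ there. Therefore,
$$\int_0^1f\,\omega(f)\le\omega(1)+\sum_{k\ge1}|S_k|\,2H_k\,\omega(2H_k)\le\omega(1)+2\sum_{k\ge1}\varepsilon_k\,\omega(2H_k)<\infty.\qquad∎$$
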